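# A smaller iteration bound for short-step methods with self-concordant barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper lowers the iteration bound of the short-step interior-point method. Given a $(\kappa,\nu)$-self-concordant barrier and a starting point close to the central path, we reach accuracy $\epsilon$ in $\lceil(0.89+3.26\,\kappa\sqrt\nu)\log(\nu\mu_0/\epsilon)\rceil+5$ iterations, where $\mu_0$ is the initial barrier parameter. Each iteration uses one gradient and one Hessian. The leading constant is $7.15$ in Glineur's analysis, and about $4.35$ with Hildebrand's exact analysis of a single Newton step. Our gain comes from bounding the product of two measures of progress. The constant $3.26$ remains valid when the inequality defining $\nu$ is weakened to a bound on the optimality gap along the central path. For barriers with a logarithmically homogeneous self-concordant extension, a variant of the method has constant $1.63$ in terms of the parameters of the extension. We apply this variant to three classes of structured problems.

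**Keywords.** convex optimization, self-concordant functions, short-step methods, iteration complexity, conic optimization.

## 1 Introduction

### 1.1 Convex optimization and barriers

We study the problem

$$p^*=\inf_{x\in\mathbb R^n}c^Tx\quad\text{s.t.}\quad x\in C, \tag{CL}$$

where $C$ is closed and convex with nonempty interior. Throughout the paper, $c\neq0$ and $p^*$ is finite.

A *barrier* for $C$ is a three times continuously differentiable function $F$ on $\operatorname{int}C$ that has a positive definite Hessian and tends to $+\infty$ at the boundary. It defines the local norms

$$\|h\|_x=\big(h^T\nabla^2F(x)h\big)^{1/2},\qquad \|g\|_x^*=\big(g^T\nabla^2F(x)^{-1}g\big)^{1/2}.$$

As in [2], we call $F$ *$(\kappa,\nu)$-self-concordant* if, for all $x\in\operatorname{int}C$ and $h\in\mathbb R^n$,

$$\nabla^3F(x)[h,h,h]\le2\kappa\|h\|_x^3, \tag{1.1}$$

$$\|\nabla F(x)\|_x^*\le\sqrt\nu. \tag{1.2}$$

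For $\mu>0$ let $F_\mu(x)=c^Tx/\mu+F(x)$. The minimizers $x(\mu)$ of these functions form the central path. The Newton step and the proximity measure are

$$n_\mu(x)=-\nabla^2F(x)^{-1}\nabla F_\mu(x),\qquad \delta(x,\mu)=\|\nabla F_\mu(x)\|_x^*.$$

### 1.2 Short-step methods

A short-step method alternates a reduction of $\mu$ with one Newton step, possibly damped. Nesterov and Nemirovski [8] proved that $O(\kappa\sqrt\nu\log\frac1\epsilon)$ such iterations suffice. We call the coefficient of $\kappa\sqrt\nu\log\frac1\epsilon$ in a bound of this type its *leading constant*.

The usual analysis keeps $\kappa\delta$ below some value $\lambda$ before the Newton step and below a smaller value $\rho$ after it. The triangle inequality then gives the leading constant $1/(\lambda-\rho)$. The following values have been obtained in this way.

- Glineur [2, Theorem 2.5] tuned the classical estimate for the full Newton step and obtained the factor $1.03+7.15\,\kappa\sqrt\nu$ in front of the logarithm.
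- The damped step of Nesterov [7, Theorem 5.2.2] allows $\lambda-\rho\approx0.164$, which gives a leading constant of about $6.1$.
- Hildebrand [3] determined the exact worst case of one Newton step by optimal control. His numerical values are $\lambda-\rho\approx0.2184$ for the full step and $0.2300$ for the best damping. The leading constants are about $4.58$ and $4.35$.

The last value is the best we know for general barriers with one Hessian per iteration. Since Hildebrand's analysis is exact, it cannot be improved by a better estimate of $\rho$ in terms of $\lambda$. The predictor-corrector scheme of Dvurechensky and Nesterov [1] has a leading constant of about $3.94$, but each of its iterations uses Hessians at two points.

**Note 1.1** *In [2] the argument of the logarithm is $1.29\mu_0\kappa\sqrt\nu/\epsilon$. It comes from the accuracy estimate (2.9) of that report, which needs a correction. For $C=\mathbb R^n_+$, $F=-\sum_i\log x_i$ and $c=(1,\dots,1)$, we have $\kappa=1$, $\nu=n$ and $c^Tx(\mu)-p^*=\nu\mu$. The argument of the logarithm should therefore be of order $\nu\mu_0/\epsilon$. The leading constant is not affected.*

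### 1.3 Purpose and organization of the paper

Our purpose is to go below the limit of the one-step analysis. An iteration makes progress in two ways: it increases $1/\mu$ and it decreases the objective. We show that the product of these two changes is at least $s(\lambda-\rho)$, where $s$ is the length of the step and $\kappa=1$. This replaces the leading constant

$$\frac1{\lambda-\rho}\qquad\text{by}\qquad\frac1{\sqrt{s(\lambda-\rho)}}.$$

Section 2 develops this argument and proves our main result, Theorem 2.3, with leading constant $3.26$. Section 3 examines condition (1.2). We first weaken it to a bound on the gap along the central path, keeping the same constant. We then strengthen it to logarithmic homogeneity, which halves the constant. All three results assume a starting point with $\kappa\delta(x_0,\mu_0)\le0.39$. Section 4 treats structured problems from [2], and Section 5 concludes.

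Several ingredients come from earlier work.

- Reducing $\mu$ as far as the proximity bound permits is a standard rule, also used in [3].
- The value of our one-step estimate, Theorem 2.1, is an instance of the formula in [3, Theorem 4.1]. We follow the control viewpoint of that paper, but give a direct proof that needs no numerical integration.
- The Cauchy–Schwarz inequality is applied to the variations of $F$ and $\log\mu$ in [9], to bound the length of the central path, and in a discrete form in [1, Theorem 5].
- Working on the conic extension of the feasible set goes back to Karmarkar [5]. Hildebrand [4] showed that it permits longer short steps for general homogeneous barriers.

Our contribution is the product inequality of Theorem 2.2 and the iteration bounds that we derive from it.

## 2 An improved short-step method

### 2.1 Preliminaries

Replacing $F$ by $\kappa^2F$ and $\mu$ by $\mu/\kappa^2$ leaves the central points and the Newton steps unchanged. It turns $(\kappa,\nu,\delta)$ into $(1,\kappa^2\nu,\kappa\delta)$. We therefore take $\kappa=1$ in all proofs, and in every statement where $\kappa$ does not appear.

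We use the following standard properties [6, Sections 4.1 and 4.2]. Here $f$ is the sum of a linear function and a barrier satisfying (1.1), the points $x,y$ lie in its domain, and

$$\omega(r)=r-\log(1+r),\qquad\omega_*(r)=-r-\log(1-r).$$

- **(P1)** $|\nabla^3f(x)[h_1,h_2,h_3]|\le2\|h_1\|_x\|h_2\|_x\|h_3\|_x$.
- **(P2)** If $\|h\|_x<1$, then $x+h$ lies in the domain of $f$.
- **(P3)** $f(y)\ge f(x)+\nabla f(x)^T(y-x)+\omega(\|y-x\|_x)$.
- **(P4)** If $r=\|\nabla f(x)\|_x^*<1$, then $f$ has a unique minimizer and $f(x)-\min f\le\omega_*(r)$.
- **(P5)** If $F$ also satisfies (1.2), then $c^Tx(\mu)-p^*\le\nu\mu$.

It is convenient to parameterize the central path by $t=1/\mu$. We write

$$\bar x(t)=x(1/t),\qquad G(t)=c^T\bar x(t)-p^*,\qquad \gamma(t)=\|c\|^*_{\bar x(t)}.$$

**Lemma 2.1** *Let $F$ be a barrier satisfying (1.1), and suppose that $\delta(x_0,1/t_0)\le2/5$.*

*(a) The point $\bar x(t)$ exists for all $t\ge t_0$, and*

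$$G'=-\gamma^2,\qquad \frac{d}{dt}F(\bar x(t))=t\gamma^2,\qquad 0<\gamma\le G,\qquad \sup_{t\ge t_0}tG(t)\ge1.$$

*(b) If $t\ge t_0$ and $\delta(x,1/t)\le2/5$, then*

$$0\le F_{1/t}(x)-F_{1/t}(\bar x(t))\le0.111,\qquad |c^T(x-\bar x(t))|\le0.55\,\gamma(t).$$

*Proof.* By (P4), (P3) and the barrier property, $F_{1/t_0}$ has compact sublevel sets. The same is true of $F_{1/t}=F_{1/t_0}+(t-t_0)c^Tx$, because $c^Tx\ge p^*$ on $C$. Hence $\bar x(t)$ exists.

Differentiating $\nabla F(\bar x(t))=-tc$ gives $\bar x'=-\nabla^2F(\bar x)^{-1}c$, and the two derivative formulas follow. Property (P2) gives $\gamma\le G$. Therefore $(1/G)'\le1$, so that $\liminf_{t\to\infty}tG(t)\ge1$.

For (b), property (P4) bounds the difference of function values by $\omega_*(2/5)<0.111$. Since $\omega(0.55)>0.111$, property (P3) at $\bar x(t)$ gives $\|x-\bar x(t)\|_{\bar x(t)}\le0.55$. This implies the last inequality. □

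In particular, (P5) and part (a) show that $\nu\ge1$.

### 2.2 A damped Newton step

We fix the following constants for the rest of the paper:

$$s=0.48,\qquad\lambda=s+s^3=0.590592,\qquad\rho=s^2+s^3+s^4=0.39407616,$$

$$\Gamma=\sqrt{s(\lambda-\rho)},\qquad 0.0943<\Gamma^2<0.0944.$$

**Theorem 2.1** *Let $f$ be the sum of a linear function and a barrier satisfying (1.1). Suppose that $\|\nabla f(x)\|_x^*=\lambda$, and let $h=-\frac s\lambda\nabla^2f(x)^{-1}\nabla f(x)$. Then $x+h$ lies in the domain of $f$, and $\|\nabla f(x+h)\|_{x+h}^*\le\rho$.*

*Proof.* Since $\|h\|_x=s<1$, the points $y=x+\xi h$ with $\xi\in[0,1]$ lie in the domain. We construct a function of $\xi$ that starts at $\rho$, ends at the quantity to be bounded, and cannot rise above $\rho$. Define

$$H=\nabla^2f(y),\qquad \ell=\|h\|_y,\qquad u=h/\ell,\qquad\tau=(1-\xi)\ell,$$

$$w=1+\tau,\qquad m=\tau+\tau^3,\qquad\phi=\tau^2+\tau^3+\tau^4,\qquad\phi'=2\tau+3\tau^2+4\tau^3,$$

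and

$$g=\nabla f(y)+(1+\tau^2)(1-\xi)Hh,\qquad R=\|g\|_y^*,\qquad B=\phi+wR.$$

At $\xi=0$ we have $\tau=s$ and $g=0$, so $B(0)=\rho$. At $\xi=1$ we have $\tau=0$, so $B(1)=\|\nabla f(x+h)\|_{x+h}^*$.

Let a dot denote $\ell^{-1}\frac d{d\xi}$, and let $U$ be the symmetric bilinear form $\frac12\nabla^3f(y)[u,\cdot,\cdot]$. By (P1), $|U[v,v]|\le\|v\|_y^2$ for all $v$. Differentiation gives

$$\dot H=2U,\qquad\dot\tau=-1+\tau U[u,u],\qquad \dot g=\big(2\tau^3U[u,u]-3\tau^2\big)Hu+2mU[u,\cdot].$$

In particular $\tau$ decreases, so that $\tau\le s<1/2$ and $\phi\le\rho$. We claim that

$$\dot B\le0\quad\text{whenever }R>0\text{ and }B\le2/5. \tag{2.1}$$

This claim proves the theorem. Indeed, if $B(1)>\rho$, there is an interval on which $B$ passes from $\rho$ to a larger value while satisfying $\rho<B<2/5$ in the interior. There $R>0$, because $\phi\le\rho$, and (2.1) gives a contradiction.

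*The derivative of $B$.* Put $e=H^{-1}g/R$ and $\chi=e^THu$. Both $e$ and $u$ are unit vectors for $\|\cdot\|_y$, so $|\chi|\le1$. From $\dot R=e^T\dot g-RU[e,e]$ we obtain

$$\dot B/w=-D+E\,U[u,u]+2m\,U[u,e]-R\,U[e,e], \tag{2.2}$$

where

$$q=(\phi'+R)/w,\qquad D=q+3\tau^2\chi,\qquad E=q\tau+2\tau^3\chi.$$

Since $q\ge2\tau$, both $D$ and $E$ are nonnegative.

Choose coordinates that are orthonormal for $\|\cdot\|_y$. The last three terms of (2.2) then equal $\operatorname{tr}(UM)$, where

$$M=Euu^T+m(ue^T+eu^T)-Ree^T.$$

The nonzero eigenvalues of $M$ are those of

$$\begin{pmatrix}E&m\\m&-R\end{pmatrix}\begin{pmatrix}1&\chi\\\chi&1\end{pmatrix}.$$

This matrix has trace $T=E+2m\chi-R$ and determinant $-(ER+m^2)(1-\chi^2)\le0$. Since $-I\preceq U\preceq I$, the number $\operatorname{tr}(UM)$ is at most the sum of the absolute values of these eigenvalues, which is

$$\sqrt{T^2+4(ER+m^2)(1-\chi^2)}.$$

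It is thus enough to prove that

$$Z:=D^2-T^2-4(ER+m^2)(1-\chi^2)\ge0.$$

*A factorization of $Z$.* The definitions give

$$\begin{aligned}
D+T&=(1+\chi)\phi',\\
w(D-T)&=(1-\chi)(R+2\tau+\tau^3)+(1+\chi)(R+\tau^2-4\tau^4),\\
wE&=\tau(\phi'+R)-2\tau^3w+2\tau^3w(1+\chi).
\end{aligned}$$

Consequently $wZ=(1+\chi)\big[(1-\chi)X+(1+\chi)Y\big]$, where

$$\begin{aligned}
X&=\phi'(R+2\tau+\tau^3)-4R(\tau\phi'+\tau R-2\tau^3w)-4wm^2,\\
Y&=\phi'(R+\tau^2-4\tau^4)-8\tau^3wR(1-\chi).
\end{aligned}$$

We show that $X$ and $Y$ are nonnegative.

*The sign of $X$.* Expanding gives

$$X=\tau\big[R(2-5\tau-8\tau^3)-4R^2+2\tau^2+2\tau^3-5\tau^4-4\tau^6\big].$$

After the substitution $wR=B-\phi$, this becomes

$$w^2X=\tau\big[B(2-3\tau+3\tau^2)-4B^2+7\tau^3+3\tau^4\big].$$

The bracket is concave in $B$ and nonnegative at $B=0$. At $B=2/5$ it equals

$$\big(\tau-\tfrac15\big)^2(7\tau+4)+\tfrac3{25}\tau+3\tau^4\ge0.$$

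Hence $X\ge0$.

*The sign of $Y$.* Using $1-\chi\le2$ and then $wR=B-\phi$, we find

$$\begin{aligned}
Y&\ge(\phi'-12\tau^3w)R+\tau^2\big[\phi'(1-4\tau^2)-4\tau wR\big]\\
&=\tau(2+3\tau)(1-4\tau^2)R+\tau^3\big(2-4B+3\tau-8\tau^3-12\tau^4\big).
\end{aligned}$$

For $\tau\le1/2$ the first term is nonnegative, and $8\tau^3+12\tau^4\le\frac72\tau$. The last parenthesis is therefore at least $\frac25-\frac\tau2>0$. Hence $Y\ge0$, which proves (2.1). □

**Note 2.1** *The bound is attained by $f(x)=(1-\lambda)x-\log x$ at $x=1$.*

### 2.3 The method and its progress in one iteration

Given $(x_0,\mu_0)$ with $\kappa\delta(x_0,\mu_0)\le\rho$, the method repeats the following two steps for $k=0,1,\dots$

**Method A**

1. Find $\mu_{k+1}\in(0,\mu_k)$ such that $\kappa\delta(x_k,\mu_{k+1})=\lambda$.
2. Set $x_{k+1}=x_k+\frac s\lambda\,n_{\mu_{k+1}}(x_k)$.

The first step is a scalar quadratic equation in $1/\mu_{k+1}$. An iteration thus needs the gradient and the Hessian at $x_k$, and one factorization used for two right-hand sides. It involves no line search and does not use $\nu$.

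The next theorem shows that the method is well defined and measures its progress. We state it for an arbitrary direction $d$, which will be useful in Section 3.2.

**Theorem 2.2** *Let $f$ be as in Theorem 2.1, let $\|\nabla f(x)\|_x^*\le\rho$, and let $d\ne0$. There is a unique $\Delta>0$ such that $\|\nabla f(x)+\Delta d\|_x^*=\lambda$. The point*

$$x^+=x-\frac s\lambda\nabla^2f(x)^{-1}\big(\nabla f(x)+\Delta d\big)$$

*lies in the domain of $f$ and satisfies*

$$\|\nabla f(x^+)+\Delta d\|_{x^+}^*\le\rho\qquad\text{and}\qquad\Delta\cdot d^T(x-x^+)\ge\Gamma^2.$$

*Proof.* The squared norm is a strictly convex quadratic in $\Delta$ whose value at $0$ is below $\lambda^2$. This gives existence and uniqueness of $\Delta$. Feasibility and the first inequality follow from Theorem 2.1, applied to $f$ plus the linear function with gradient $\Delta d$.

Let $g=\nabla f(x)$ and $\hat g=g+\Delta d$. By the Cauchy–Schwarz inequality,

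$$\Delta\cdot d^T(x-x^+)=\frac s\lambda(\hat g-g)^T\nabla^2f(x)^{-1}\hat g\ge\frac s\lambda(\lambda^2-\rho\lambda)=\Gamma^2.\qquad\square$$

Take $f=F_{\mu_k}$ and $d=c$, and write $t_k=1/\mu_k$. By induction, the iterates of Method A satisfy

$$\delta(x_k,\mu_k)\le\rho\qquad\text{and}\qquad(t_{k+1}-t_k)\,c^T(x_k-x_{k+1})\ge\Gamma^2. \tag{2.3}$$

In particular, the objective decreases at every iteration.

### 2.4 Complexity

We now sum (2.3) over the iterations. This step does not use condition (1.2).

**Lemma 2.2** *Let $F$ be a barrier satisfying (1.1). Perform $N$ iterations of Method A and put $L=\log(\mu_0/\mu_N)$. If $F(x_N)-F(x_0)\le A(L+2\beta)$ for some $A\ge1$ and $\beta\ge0$, then*

$$N\le(0.89+3.26\sqrt A)(L+\beta).$$

*Proof.* Let $d_k=c^T(x_k-x_{k+1})$, and define

$$a_k=\log\frac{t_{k+1}}{t_k},\qquad b_k=\frac{t_k+t_{k+1}}2\,d_k.$$

Both numbers are positive. Since $\log r\ge2(r-1)/(r+1)$ for $r\ge1$, inequality (2.3) gives $a_kb_k\ge\Gamma^2$.

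Property (P3), applied to $F_{\mu_{k+1}}$ at $x_k$, reads

$$F(x_{k+1})-F(x_k)-t_{k+1}d_k\ge-\lambda s+\omega(s).$$

By (2.3) we also have $b_k\le t_{k+1}d_k-\Gamma^2/2$. Hence

$$b_k\le F(x_{k+1})-F(x_k)+\eta,\qquad\text{where }\eta=\lambda s-\omega(s)-\tfrac12\Gamma^2<0.1484.$$

Put $\Lambda=L+\beta$. The Cauchy–Schwarz inequality yields

$$\Gamma^2N^2\le\Big(\sum_{k<N}a_k\Big)\Big(\sum_{k<N}b_k\Big)\le L\big(A(L+2\beta)+\eta N\big)\le A\Lambda^2+\eta\Lambda N.$$

Thus $N^2\le10.61A\Lambda^2+1.58\Lambda N$. Solving this quadratic inequality and using $A\ge1$, we obtain

$$N\le\Big(0.79+\sqrt{0.79^2+10.61A}\Big)\Lambda\le(0.89+3.26\sqrt A)\Lambda.\qquad\square$$

Our main result follows by estimating the growth of $F$.

**Theorem 2.3** *Let $F$ be a $(\kappa,\nu)$-self-concordant barrier for the feasible set of (CL). Let $\kappa\delta(x_0,\mu_0)\le0.39$ and $0<\epsilon\le\nu\mu_0$. Then Method A produces a point $x\in\operatorname{int}C$ with $c^Tx-p^*\le\epsilon$ within*

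$$\left\lceil\big(0.89+3.26\,\kappa\sqrt\nu\big)\log\frac{\nu\mu_0}\epsilon\right\rceil+5\quad\text{iterations.}$$

*Proof.* Let $N$ be the stated number and $L=\log(\mu_0/\mu_N)$. On the central path, (1.2) reads $t\gamma(t)\le\sqrt\nu$. Lemma 2.1(a) therefore gives

$$F(\bar x(t_N))-F(\bar x(t_0))\le\nu L,$$

and Lemma 2.1(b) gives, for every $k$,

$$-0.55\sqrt\nu\le F(x_k)-F(\bar x(t_k))\le0.55\sqrt\nu+0.111.$$

Since $\nu\ge1$, it follows that $F(x_N)-F(x_0)\le\nu L+1.22\sqrt\nu$.

We apply Lemma 2.2 with $A=\nu$ and $\beta=0.61/\sqrt\nu$. As $0.89+3.26\sqrt\nu\le4.15\sqrt\nu$, we find

$$L\ge\log\frac{\nu\mu_0}\epsilon+\frac5{4.15\sqrt\nu}-\frac{0.61}{\sqrt\nu}\ge\log\frac{\nu\mu_0}\epsilon+\frac{0.55}{\sqrt\nu}.$$

Finally, (P5) and Lemma 2.1(b) give

$$c^Tx_N-p^*\le\nu\mu_N\Big(1+\frac{0.55}{\sqrt\nu}\Big)\le\nu\mu_0\exp\Big(\frac{0.55}{\sqrt\nu}-L\Big)\le\epsilon.\qquad\square$$

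The starting condition is weaker than the condition $\kappa\delta(x_0,\mu_0)<1/13.42$ of [2]. The first inequality in the last display also provides a stopping test.

**Note 2.2** *With our parameters the usual analysis gives only $1/(\lambda-\rho)\approx5.09$. The improvement over $4.35$ is therefore due to the product inequality, and it does not conflict with the optimality of the one-step estimates in [3].*

## 3 Changing the second condition

### 3.1 A weaker condition

Condition (1.2) served only to control the growth of $F$ and the final accuracy. Both can be controlled by the optimality gap along the one central path that we follow.

**Theorem 3.1** *Let $F$ be a barrier satisfying (1.1), and let $\kappa\delta(x_0,\mu_0)\le0.39$. Suppose that*

$$c^Tx(\mu)-p^*\le\sigma\mu\qquad\text{for all }0<\mu\le\mu_0. \tag{3.1}$$

*Then, for $0<\epsilon\le\sigma\mu_0$, Method A reaches accuracy $\epsilon$ within*

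$$\left\lceil\big(0.89+3.26\,\kappa\sqrt\sigma\big)\log\frac{3.6\,\sigma\mu_0}\epsilon\right\rceil\quad\text{iterations.}$$

*Proof.* Let $N$ be the stated number and $L=\log(\mu_0/\mu_N)$. By Lemma 2.1 we have $\sigma\ge1$ and

$$c^Tx_k-p^*\le1.55\,G(t_k)\le1.55\,\sigma\mu_k. \tag{3.2}$$

The function $\Psi(t)=F(\bar x(t))+tG(t)$ has derivative $G(t)\le\sigma/t$, so $\Psi(t_N)-\Psi(t_0)\le\sigma L$. Lemma 2.1(b), together with $c^Tx_N\ge p^*$ and (3.2) for $k=0$, gives

$$F(x_N)\le\Psi(t_N)+0.111,\qquad F(x_0)\ge\Psi(t_0)-1.55\,\sigma.$$

Hence $F(x_N)-F(x_0)\le\sigma(L+1.68)$. Lemma 2.2 with $A=\sigma$ and $\beta=0.84$ now yields

$$L\ge\log\frac{3.6\,\sigma\mu_0}\epsilon-0.84\ge\log\frac{1.55\,\sigma\mu_0}\epsilon.$$

The conclusion follows from (3.2). □

The order of this bound can be anticipated from the length estimate in [9]. The theorem shows that the leading constant is preserved as well. By (P5), condition (1.2) implies (3.1) with $\sigma=\nu$. The next example shows that $\sigma$ can be much smaller.

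**Note 3.1** *Let $C=\mathbb R_+$, $c=1$ and $0<\zeta\le1$. Define $F$, up to an additive constant, by*

$$v(x)=\frac x3\big(\zeta+\sin^2\log x\big),\qquad F'(x)=-\int_x^\infty\frac{dy}{v(y)^2}.$$

*Then $F$ is a barrier, and $|F'''|/(2F''^{3/2})=|v'|\le1$. So (1.1) holds with $\kappa=1$.*

*The function $\psi(x)=-xF'(x)$ satisfies $\psi(e^\pi x)=\psi(x)$, and (3.1) holds with $\sigma=\max\psi$. By monotone convergence, $\sigma\to\infty$ as $\zeta\to0$. Since $-F'$ is decreasing, $\psi\ge e^{-\pi}\sigma$ everywhere.*

*At a point where $\sin^2\log x=1$, any valid pair $(\kappa,\nu)$ must satisfy*

$$\kappa\sqrt\nu\ge|v'|\,|F'|\,v\ge\frac{\psi(x)}9\ge\frac\sigma{9e^\pi}.$$

*For this family, bounds based on $\kappa\sqrt\nu$ grow at least linearly in $\sigma$, while the factor in Theorem 3.1 grows like $\sqrt\sigma$.*

### 3.2 A stronger condition

Many barriers are sections of barriers for cones.

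**Definition 3.1** *A $(\kappa,\nu)$-homogeneous extension of $F$ is a barrier $\Phi$ for a closed convex cone $K\subseteq\mathbb R^n\times\mathbb R_+$ that satisfies (1.1) with parameter $\kappa$ and*

$$C=\{x\mid(x,1)\in K\},\qquad F(x)=\Phi(x,1),\qquad\Phi(\theta z)=\Phi(z)-\nu\log\theta\quad(\theta>0).$$

In this subsection the local norms are those of $\Phi$, normalized so that $\kappa=1$. For $z\in\operatorname{int}K$ and $v\in K$ we have [8, Section 2.3]

$$\nabla\Phi(z)^Tz=-\nu,\qquad\|z\|_z=\sqrt\nu,\qquad-\nabla\Phi(z)^Tv\ge\|v\|_z. \tag{3.3}$$

Taking $v=z$ shows that $\nu\ge1$.

Let $a=(0,\dots,0,1)$ and identify $c$ with $(c,0)$. We maintain a point $z_k=\alpha_k(x_k,1)\in\operatorname{int}K$ and scalars $t_k>0$ and $y_k$ such that

$$\|\nabla\Phi(z_k)+t_kc-y_ka\|_{z_k}^*\le\rho. \tag{3.4}$$

We start from $z_0=(x_0,1)$ and $t_0=1/\mu_0$, and choose $y_0$ to minimize the left-hand side of (3.4). This minimum is the norm of the restriction of $\nabla\Phi(z_0)+t_0c$ to $\{v\mid a^Tv=0\}$, which equals $\delta(x_0,\mu_0)$.

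**Method B**

1. Compute $\Delta_k$ and the new point $z_{k+1}$ by applying Theorem 2.2 at $z_k$, with
$$f(z)=\Phi(z)+(t_kc-y_ka)^Tz,\qquad d=c-(c^Tx_k)a.$$
2. Set $t_{k+1}=t_k+\Delta_k$ and $y_{k+1}=y_k+\Delta_k\,c^Tx_k$.

By Theorem 2.2 the method preserves (3.4). Each iteration uses one gradient and one Hessian of $\Phi$, and no barrier for the dual cone is needed.

**Theorem 3.2** *Let $F$ have a $(\kappa,\nu)$-homogeneous extension. Let $\kappa\delta(x_0,\mu_0)\le0.39$ and $0<\epsilon\le\nu\mu_0$. Then Method B, applied after normalization, produces a point $x\in\operatorname{int}C$ with $c^Tx-p^*\le\epsilon$ within*

$$\left\lceil\big(0.41+1.63\,\kappa\sqrt\nu\big)\log\frac{1.07\,\kappa\nu^{3/2}\mu_0}\epsilon\right\rceil\quad\text{iterations.}$$

*Proof.* Define the primal and dual gaps

$$P_k=c^Tx_k-p^*>0,\qquad Q_k=p^*-y_k/t_k,$$

and put $\bar\nu=\nu+0.4\sqrt\nu$. From (3.3) and (3.4) we get

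$$t_k\alpha_k(P_k+Q_k)=(t_kc-y_ka)^Tz_k\le\bar\nu. \tag{3.5}$$

Since $a^Tz\ge0$ on $K$, property (P2) gives $\|a\|_{z_k}^*\le\alpha_k$. Every $v=(x,1)\in K$ therefore satisfies $\|v\|_{z_k}\ge1/\alpha_k$. Using (3.3) and (3.4) again,

$$t_kc^Tx-y_k=(t_kc-y_ka)^Tv\ge(1-\rho)\|v\|_{z_k}\ge0.6/\alpha_k.$$

Taking the infimum over $x\in C$, we obtain

$$t_k\alpha_kQ_k\ge0.6. \tag{3.6}$$

In particular $Q_k>0$. We shall show that the geometric mean $V_k=\sqrt{P_kQ_k}$ decreases at a fixed rate.

The product inequality of Theorem 2.2 and the update of $(t_k,y_k)$ give

$$\Delta_k\alpha_{k+1}(P_k-P_{k+1})\ge\Gamma^2,\qquad t_{k+1}(Q_k-Q_{k+1})=\Delta_k(P_k+Q_k).$$

So both gaps decrease. Multiplying these relations and using (3.5) at index $k+1$, we find

$$(P_k-P_{k+1})(Q_k-Q_{k+1})\ge\frac{\Gamma^2}{\bar\nu}(P_k+Q_k)(P_{k+1}+Q_{k+1})\ge\frac{4\Gamma^2}{\bar\nu}V_kV_{k+1}.$$

The left-hand side is at most $(V_k-V_{k+1})^2$, because $P_kQ_{k+1}+P_{k+1}Q_k\ge2V_kV_{k+1}$. Hence

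$$\sinh\Big(\frac12\log\frac{V_k}{V_{k+1}}\Big)\ge\frac\Gamma{\sqrt{\bar\nu}}.$$

We have $\operatorname{arsinh}r\ge r/\sqrt{1+r^2}$ for $r\ge0$, and $\bar\nu+\Gamma^2\le(\sqrt\nu+\frac14)^2$. Therefore

$$\log\frac{V_k}{V_{k+1}}\ge\frac{2\Gamma}{\sqrt{\bar\nu+\Gamma^2}}\ge\frac1{0.41+1.63\sqrt\nu}.$$

Finally, (3.5) gives $V_0\le\bar\nu\mu_0/2$, while (3.5) and (3.6) give $P_N/Q_N\le\bar\nu/0.6$. Since $\bar\nu\le1.4\nu$,

$$P_N=V_N\sqrt{P_N/Q_N}\le1.07\,\nu^{3/2}\mu_0\exp\Big(-\frac N{0.41+1.63\sqrt\nu}\Big).$$

This is at most $\epsilon$ for the stated number of iterations. □

## 4 Application to structured convex problems

Theorem 2.3 applies to all the barriers of [2, Section 4]. For three of them, Theorem 3.2 gives a further gain. We keep the notation of that section for the problem sizes. We assume that the problems are strictly feasible, have finite optimal value and have no line in their feasible sets. Equality constraints $Ax=b$ are homogenized to $Ax=\alpha b$, and the barriers are restricted to this subspace.

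We use the case $\gamma=1$ of [2, Lemma 3.3]. It states that if $g$ is convex and three times continuously differentiable on the positive orthant, and

$$\nabla^3g(x)[h,h,h]\le3\,\nabla^2g(x)[h,h]\Big(\sum_ih_i^2/x_i^2\Big)^{1/2}\quad\text{for all }x,h, \tag{4.1}$$

then $-\log(u-g(x))-\sum_i\log x_i$ satisfies (1.1) with $\kappa=1$.

For $g(x,\alpha)=-x^q\alpha^{1-q}$ with $0<q\le1$, differentiation gives

$$\nabla^3g[h,h,h]=-\Big((2-q)\frac{h_1}x+(1+q)\frac{h_2}\alpha\Big)\nabla^2g[h,h].$$

The function $g(x,\alpha)=x\log(x/\alpha)$ satisfies the same identity with $q=1$. Both functions thus satisfy (4.1), and we recover the familiar homogeneous barriers with parameter $3$ for their epigraphs. The extensions are built as follows.

- **Classical entropy optimization.** Each of the $n$ terms $-\log(u_i-x_i\log x_i)-\log x_i$ is the section at $\alpha=1$ of one such barrier. This gives $\nu=3n$.
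- **Dual geometric optimization.** The barrier of [2, Section 4.2] has $\kappa=1$ and is already logarithmically homogeneous with parameter $n+r$. Adding $-\log\alpha$ gives $\nu=n+r+1$.
- **$l_p$-norm optimization.** Each of the $m$ nonlinear constraints contributes $3$, with $q=1/p_i$. Each of the $2m+r$ linear constraints contributes $1$. This gives $\nu=5m+r$.

The leading terms of the factors in front of the logarithm compare as follows.

| Problem | Bound from [2] | Theorem 3.2 |
|---|---|---|
| Classical entropy | $7.15\sqrt{2n}$ | $1.63\sqrt{3n}$ |
| Dual geometric | $7.15\sqrt{n+r}$ | $1.63\sqrt{n+r+1}$ |
| $l_p$-norm | $7.15\sqrt{4m+r}$ | $1.63\sqrt{5m+r}$ |

## 5 Concluding remarks

An exact analysis of one Newton step does not settle the complexity of the short-step method. Counting the decrease of the objective together with that of $\mu$ lowers the leading constant from about $4.35$ to $3.26$ for every self-concordant barrier, at the same cost per iteration. When a homogeneous extension is available, the constant is $1.63$ in terms of the parameters of the extension. These comparisons concern general barriers. Primal-dual methods for symmetric cones use more structure and are outside their scope.

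We do not claim that our constants are optimal. On the example of Note 1.1, started on the central path, Method A multiplies the objective by exactly $1-s/\sqrt\nu$ at each iteration. Its best possible leading constant therefore lies between $1/s>2.08$ and $3.26$. The exact value remains open, as does the best constant for any method that uses one gradient and one Hessian per iteration.
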